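# An Elementary Proof of the Large-Batch Limit for Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Jiang, Namkoong and Wang showed that Hessian-weighted M-estimators from the successive batches of an adaptive experiment converge jointly to a sequential Gaussian experiment, even when sampling probabilities vanish and Hessians are singular. Their proof combines Stein's method, Gaussian smoothing, matrix concentration, and an empirical process bound with peeling. We give a short proof from Hoeffding's inequality and Lévy's continuity theorem. A crude $n^{-1/3}$ bound on the estimation error suffices to linearize the estimator, and one expansion of a characteristic function then handles all histories at once. We also state a boundedness condition that the original proof uses tacitly, and show that the theorem fails without it.

## 1 Introduction

Many experiments are run in a few large batches, each allocated in light of the earlier ones. Planning such an experiment is much easier if a whole batch can be treated as one Gaussian observation. The main theorem of Che, Jiang, Namkoong and Wang [1, Theorem 2] justifies this for estimators defined by loss minimization. Three features keep the classical central limit theorem from applying directly.

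- **Random allocations:** The design of a batch depends on earlier estimates, and it stays random in the limit.
- **Degenerate designs:** An arm or a context may be rare or absent, so no eigenvalue is assumed to be bounded below.
- **Implicit estimators:** The estimator is a minimizer, which need not be unique or consistent in directions that the batch does not identify.

**The original argument (Section 3).** The proof in [1] obtains root-$n$ moment bounds for the estimator by dyadic peeling and a maximal inequality from [11]. It controls the empirical Hessian with the matrix Bernstein inequality. For the score, it builds an exchangeable pair, applies a multivariate Stein bound, and passes to Lipschitz test functions by Gaussian smoothing. We reach the same conclusion without any of these steps.

**Linearizing with a crude rate (Appendices A.2 and A.3).** The Taylor remainder is quadratic in the identified part of the estimation error, so any rate faster than $n^{-1/4}$ makes it negligible. The rate $n^{-1/3}$ leaves enough room for a union bound over a single finite net.

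**Adaptivity through characteristic functions (Appendix A.1).** Given the past, the linearized statistic is a sum of i.i.d. vectors of size $O(n^{-1/2})$. The second-order expansion of its characteristic function is uniform in the history and inverts no matrix. It gives the law of large numbers for the Hessian term and the central limit theorem for the score in one step.

**Scope (Section 3.3).** We allow contexts, nonstationarity, unassigned units, zero sampling probabilities and singular matrices, as [1] does. We list separately the conventions that its proof uses but its statement omits.

## 2 Batched Adaptive Experiments

There are $K$ arms and $T$ epochs $t=0,\dots,T-1$, each with $n$ units. Given all earlier data, the units $D_{t,i}=(X_{t,i},A_{t,i},R_{t,i})$ of epoch $t$ are i.i.d. A unit draws a context $x\sim\mu_t$, receives arm $a$ with probability $p_t(a\mid x)$, and yields a reward with law $\nu_{n,t}(\cdot\mid x,a)$. The probabilities $p_t(a\mid x)$ may sum to less than one, in which case the unit may receive no arm.

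The loss $\ell(\theta\mid D)$ is twice differentiable in $\theta\in\Theta\subseteq\mathbb R^d$, and it is identically zero for an unassigned unit. In epoch $t$ the experimenter computes a measurable minimizer
$$
\hat\theta_{n,t}\in\arg\min_{\theta\in\Theta}L_{n,t}(\theta),\qquad 
L_{n,t}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta\mid D_{t,i}),
$$
with $\hat\theta_{n,t}=0$ if no unit is assigned. The batch is summarized by
$$
\hat\Psi_t=\sqrt n\,\hat H_{n,t}\hat\theta_{n,t},\qquad \hat H_{n,t}=\nabla^2L_{n,t}(\hat\theta_{n,t}).
$$
We use the Euclidean and operator norms, and write $\Rightarrow$ for convergence in distribution as $n\to\infty$.

**Assumption A (policy).** The allocation is $p_t(a\mid x)=\pi_t(a\mid x,\hat\Psi_{0:t-1})$, where $\pi_t$ does not depend on $n$ and $z\mapsto\pi_t(a\mid x,z)$ is continuous for all $a,x$.

We call $z$ the *history*. We write $\mathbb E_z$ for expectation over a batch drawn with allocation $\pi_t(\cdot\mid\cdot,z)$, suppressing $n$ and $t$.

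## 3 Asymptotics for Batch M-estimators

### 3.1 Diffusion scaling

The true parameter is $\theta_n^\star=\theta^\star/\sqrt n$ for a fixed $\theta^\star\in\mathbb R^d$. Define
$$
\bar H_{n,t}(z)=\mathbb E_z\nabla^2\ell(\theta_n^\star\mid D),\qquad
\bar I_{n,t}(z)=\mathbb E_z\big[\nabla\ell(\theta_n^\star\mid D)\nabla\ell(\theta_n^\star\mid D)^\top\big].
$$
The population Hessian $H_t(z)$ and gradient covariance $I_t(z)$ are the pointwise limits of these matrices. The notation of [1] suppresses the dependence of the reward law on $n$ and evaluates the derivatives at $0$. Under the assumptions below, evaluating at $0$ changes the matrices by only $O(n^{-1/2})$.

Let $P=P_t(z)$ be the orthogonal projection onto the range of $H_t(z)$.

### 3.2 The sequential Gaussian limit

**Definition 1.** The limit experiment consists of random vectors $G_0,\dots,G_{T-1}$ with
$$
G_t\mid G_{0:t-1}\sim N\big(H_t(G_{0:t-1})\,\theta^\star,\ I_t(G_{0:t-1})\big).
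$$

**Assumption B (loss).** There are constants $c_0,c_1,c_2,c_3>0$ such that the following hold for all $n,t,z$, almost every unit $D$ of the corresponding batch, and all $\theta\in\Theta$.

1. *Growth:* $\mathbb E_z[\ell(\theta\mid D)-\ell(\theta_n^\star\mid D)]\ge c_0\|P(\theta-\theta_n^\star)\|^2$.
2. *Lipschitz bounds:*
$$
|\ell(\theta\mid D)-\ell(\theta_n^\star\mid D)|\le c_1\|P(\theta-\theta_n^\star)\|,
$$
$$
\|\nabla^2\ell(\theta\mid D)-\nabla^2\ell(\theta_n^\star\mid D)\|\le c_2\|P(\theta-\theta_n^\star)\|.
$$
3. *Bounded gradient:* $\|\nabla\ell(\theta\mid D)\|\le c_3$.
4. *Interior minimizer:* $\hat\theta_{n,t}$ lies in the interior of $\Theta$.

**Assumption C (Hessian).** For each $t$, $\sqrt n\,\|\hat H_{n,t}-\nabla^2L_{n,t}(\theta_n^\star)\|\to0$ in probability.

Assumptions A–C are Assumptions 2–4 of [1], slightly weakened. We omit the upper bound on the Hessian, and in C we replace convergence in mean by convergence in probability. The next assumption collects what [1] leaves implicit.

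**Assumption D (conventions).**

1. The limits $H_t(z)$ and $I_t(z)$ exist.
2. $\Theta$ is convex and has $0$ in its interior.
3. $\hat\theta_{n,t}=O_{\mathbb P}(1)$ for each $t$.

D1 is needed for Definition 1 to make sense. For D2, the proof in [1] integrates along segments in $\Theta$ and treats the score at $\theta_n^\star$ as centered. It also returns the estimate $0$ on an empty batch, while requiring estimates to be interior. We discuss D3 in Section 3.3.

**Theorem 1** ([1, Theorem 2]). *Under Assumptions A–D,*
$$
(\hat\Psi_0,\dots,\hat\Psi_{T-1})\Rightarrow(G_0,\dots,G_{T-1}).
$$

The complete proof is in Appendices A.1–A.3. It does not use convexity of the loss.

The authors of [1] also let the policy consult earlier Hessians and gradient covariances. The population matrices are continuous functions of the history, as we show in Appendix A.1, so Theorem 1 covers them. The next result, proved in Appendix A.4, covers the empirical matrices. Let $\hat I_{n,t}$ be the batch average of $\nabla\ell\,\nabla\ell^\top$ at $\hat\theta_{n,t}$.

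**Corollary 1.** *Suppose that the loss is convex, as in [1, Assumption 1]. Let Assumptions A–D hold with the history enlarged to $(\hat\Psi_s,\hat H_{n,s},\hat I_{n,s})_{s<t}$, and let the limit experiment use the history $(G_s,H_s,I_s)_{s<t}$. Then*
$$
(\hat\Psi_t,\hat H_{n,t},\hat I_{n,t})_{t<T}\Rightarrow(G_t,H_t,I_t)_{t<T}.
$$

### 3.3 Boundedness of the estimator

The proof in [1] deduces from its Hessian assumption that
$$
\mathbb E\big[\sqrt n\,\|\hat H_{n,t}-\nabla^2L_{n,t}(\theta_n^\star)\|\,\|\hat\theta_{n,t}\|\big]\to0.
$$
This step presumes a bound on the estimator, and D3 is a weak form of that bound. It holds whenever $\Theta$ is bounded. It also holds whenever the Hessians are nonsingular, because B1 and B2 give
$$
\|P(\theta-\theta_n^\star)\|\le c_1/c_0\qquad\text{for all }\theta\in\Theta. \tag{1}
$$

**Least squares and logistic regression.** These losses satisfy $\ell(\theta\mid D)=\ell(P\theta\mid D)$, since the feature vector lies in the range of $H_t$ almost surely. For any loss with this property, D3 can be omitted. To see this, replace $\Theta$ by $\Theta+\ker P$ and $\hat\theta_{n,t}$ by $P\hat\theta_{n,t}$. This preserves Assumptions B and C and the statistics $\hat\Psi_t,\hat H_{n,t},\hat I_{n,t}$, and the new estimator is bounded by (1). The new parameter set depends on the history, but our proof needs only that it is convex and contains a fixed ball about $0$.

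For general losses, D3 cannot be omitted.

**Example 1.** Take $T=1$, $\theta^\star=0$, $\Theta=[-2,2]\times\mathbb R$, rewards that are fair signs, and
$$
\ell(u,v\mid R)=\tfrac12(u-R)^2+u^4\sin^2v .
$$
Then $H_0=I_0=P=\operatorname{diag}(1,0)$. If $\bar R$ is the mean reward, then $\hat\theta_{n,0}=(\bar R,\pi n^2)$ is an interior minimizer with $\hat H_{n,0}=\operatorname{diag}(1,2\bar R^4)$. Assumptions 2–4 of [1] hold, as do D1 and D2. However, the second coordinate of $\hat\Psi_0$ is $2\pi\sqrt n\,(\sqrt n\bar R)^4$, which diverges in probability.

Appendix B gives such an example with a convex loss.

## 4 Discussion

The theorem, the statistic $\hat\Psi_t$, its linear approximation, and the induction over epochs are due to [1]. That work extends the multi-armed result of Che and Namkoong [2], which also uses Stein's method. We know of no other proof in the generality of [1].

Related limits are known for batched least squares [13], batch-arm means [3], and weighted inverse probability estimators in two stages [8]. Hirano and Porter [4] give asymptotic representations for batched experiments. The closest treatment of adaptivity to ours is that of Shi and Li [12]. They obtain a sequential Gaussian limit for arm means with proxy outcomes, using a functional limit for one batch and continuous convergence of transition kernels. Passing from convergence of kernels to convergence of joint laws is classical; see Karr [6]. Our induction applies this principle to characteristic functions and needs no functional limit.

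The other ingredients also have precedents. That an $o(n^{-1/4})$ error suffices for a quadratic remainder is familiar from semiparametric estimation [7]. Finite nets with exponential bounds are standard for sample average approximation [10]. The convex combination in Lemma 2 is the device behind Robinson's error bound [9]. Our contribution is to show that these elementary tools give the whole M-estimation theorem, including the singular case.

Lemma 2 also supplies a step that [1] asserts directly. For an error $\Delta$, integrating the Hessian bound along the straight segment gives a remainder of order $\|P\Delta\|\|\Delta\|$. The proof needs $\|P\Delta\|^2$, and the two differ when $H_t$ is singular.

We do not recover the moment bounds or the bounded-Lipschitz rate that appear inside the proof in [1]. Neither is part of the theorem.

## Appendix A. Derivations for the sequential Gaussian limit

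Besides Slutsky's lemma, we use two standard results.

- *Hoeffding's inequality* [5]. The average $\bar Y$ of $n$ i.i.d. variables in $[-b,b]$ satisfies $\mathbb P(\bar Y\le\mathbb E\bar Y-\epsilon)\le\exp(-n\epsilon^2/(2b^2))$ for $\epsilon>0$.
- *Lévy's continuity theorem.* If the characteristic functions of random vectors $V_n$ converge pointwise to that of $V$, then $V_n\Rightarrow V$.

### A.1 Proof of Theorem 1

By D2 there is $r>0$ such that $\Theta$ contains the closed ball of radius $r$ about $\theta_n^\star$ for all large $n$. We consider only such $n$. Fix an epoch $t$, shorten the subscript $n,t$ to $n$, and put $\Delta_n=\hat\theta_n-\theta_n^\star$. The following two lemmas are proved in Appendices A.2 and A.3.

**Lemma 1.** $\mathbb P(\|P\Delta_n\|\ge n^{-1/3})\to0$.

**Lemma 2.** *For almost every unit $D$ and every $\theta=\theta_n^\star+\Delta\in\Theta$,*
$$
\big\|\nabla\ell(\theta\mid D)-\nabla\ell(\theta_n^\star\mid D)-\nabla^2\ell(\theta_n^\star\mid D)\Delta\big\|
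\le c_2\Big(1+\frac{\|\Delta\|}{r}\Big)\|P\Delta\|^2 .
$$
*In particular, taking $\|\Delta\|=r$ gives $\|\nabla^2\ell(\theta_n^\star\mid D)\|\le 2c_3/r+2c_2r$.*

**Linearization.** By B4, $\nabla L_n(\hat\theta_n)=0$. Average Lemma 2 over the batch at $\theta=\hat\theta_n$, and apply Lemma 1 and D3. This gives
$$
\nabla L_n(\theta_n^\star)+\nabla^2L_n(\theta_n^\star)\Delta_n=O_{\mathbb P}(n^{-2/3}).
$$
By C and D3, $\hat\Psi_t=\sqrt n\,\nabla^2L_n(\theta_n^\star)\hat\theta_n+o_{\mathbb P}(1)$. Since $\sqrt n\,\hat\theta_n=\theta^\star+\sqrt n\,\Delta_n$, we obtain
$$
\hat\Psi_t=W_n+o_{\mathbb P}(1),\qquad W_n=\nabla^2L_n(\theta_n^\star)\theta^\star-\sqrt n\,\nabla L_n(\theta_n^\star). \tag{2}
$$

**One batch.** Given the history $z$, the vector $W_n$ is a sum of $n$ independent copies of
$$
\xi=n^{-1}\nabla^2\ell(\theta_n^\star\mid D)\theta^\star-n^{-1/2}\nabla\ell(\theta_n^\star\mid D).
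$$
By B1, the interior point $\theta_n^\star$ minimizes the expected loss. B3 lets us differentiate under the expectation, so $\mathbb E_z\nabla\ell(\theta_n^\star\mid D)=0$. Both derivatives in $\xi$ are bounded, by B3 and Lemma 2.

Fix $\beta\in\mathbb R^d$. The expansion $e^{\mathrm iy}=1+\mathrm iy-y^2/2+O(|y|^3)$ gives, uniformly in $z$,
$$
\varphi_n(z):=\mathbb E_z e^{\mathrm i\beta^\top W_n}
=\Big(1+\frac{q_n(z)}n+O(n^{-3/2})\Big)^n=e^{q_n(z)}+O(n^{-1/2}),
$$
where $q_n(z)=\mathrm i\beta^\top\bar H_n(z)\theta^\star-\frac12\beta^\top\bar I_n(z)\beta$ is uniformly bounded.

The history affects a unit only through its allocation. Hence, for a constant $C$ independent of $n$,
$$
\|\bar H_n(z)-\bar H_n(z')\|+\|\bar I_n(z)-\bar I_n(z')\|
\le C\int\sum_{a}|\pi_t(a\mid x,z)-\pi_t(a\mid x,z')|\,\mu_t(dx).
$$
The right side tends to $0$ as $z'\to z$, by Assumption A and bounded convergence. Thus $\bar H_n$ and $\bar I_n$ are equicontinuous. Their pointwise limits $H_t$ and $I_t$ are therefore continuous, and the convergence is uniform on compact sets. It follows that $\varphi_n$ converges uniformly on compact sets to the bounded continuous function
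$$
\varphi(z)=\exp\big(\mathrm i\beta^\top H_t(z)\theta^\star-\tfrac12\beta^\top I_t(z)\beta\big).
$$

**Induction.** Suppose that $Z_n:=\hat\Psi_{0:t-1}\Rightarrow Z:=G_{0:t-1}$, which is vacuous for $t=0$. Then $(Z_n)$ is tight. Since $|\varphi_n|,|\varphi|\le1$, we get $\mathbb E|\varphi_n(Z_n)-\varphi(Z_n)|\to0$. For every $\alpha$ and $\beta$, conditioning on the past now gives
$$
\begin{aligned}
\mathbb E\,e^{\mathrm i\alpha^\top Z_n+\mathrm i\beta^\top W_n}
&=\mathbb E\big[e^{\mathrm i\alpha^\top Z_n}\varphi(Z_n)\big]+o(1)\\
&\to\mathbb E\big[e^{\mathrm i\alpha^\top Z}\varphi(Z)\big]
=\mathbb E\,e^{\mathrm i\alpha^\top Z+\mathrm i\beta^\top G_t}.
\end{aligned}
$$
By Lévy's theorem, $(Z_n,W_n)\Rightarrow(Z,G_t)$. By (2) and Slutsky's lemma, $\hat\Psi_{0:t}\Rightarrow G_{0:t}$. ∎

### A.2 Proof of Lemma 1

Condition on the history, and let
$$
S=\{\theta\in\Theta:\ \|\theta\|\le n,\ \|P(\theta-\theta_n^\star)\|\ge n^{-1/3}\}.
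$$
Let $\mathcal N$ be a maximal $1/n$-separated subset of $S$. Every point of $S$ is within $1/n$ of $\mathcal N$, and comparing volumes gives $|\mathcal N|\le(1+2n^2)^d$.

Fix $\theta\in\mathcal N$ and put $s=\|P(\theta-\theta_n^\star)\|\ge n^{-1/3}$. By B1 and B2, $L_n(\theta)-L_n(\theta_n^\star)$ is an average of i.i.d. variables in $[-c_1s,c_1s]$ with mean at least $c_0s^2$. Hoeffding's inequality gives
$$
\mathbb P_z\big(L_n(\theta)-L_n(\theta_n^\star)\le c_0s^2/2\big)\le e^{-\kappa ns^2}\le e^{-\kappa n^{1/3}},\qquad \kappa=\frac{c_0^2}{8c_1^2}.
$$
Suppose that none of these events occurs. Since $L_n$ is $c_3$-Lipschitz on $\Theta$,
$$
\inf_{\theta\in S}L_n(\theta)-L_n(\theta_n^\star)\ge\tfrac12c_0n^{-2/3}-c_3n^{-1}>0
$$
for large $n$, and so $\hat\theta_n\notin S$. These bounds do not depend on the history. By D3,
$$
\mathbb P(\|P\Delta_n\|\ge n^{-1/3})\le(1+2n^2)^de^{-\kappa n^{1/3}}+\mathbb P(\|\hat\theta_n\|>n)\to0 .\qquad∎
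$$

### A.3 Proof of Lemma 2

Let $\rho(\Delta)$ be the vector whose norm is to be bounded, defined on the convex set $U=\Theta-\theta_n^\star$. We have $\rho(0)=0$, and by B2 the Jacobian of $\rho$ at $\Delta$ has norm at most $c_2\|P\Delta\|$. Hence $\rho$ vanishes on $U\cap\ker P$.

Now suppose $s=\|P\Delta\|>0$. The point $w=-rP\Delta/s$ has norm $r$, so it lies in $U$. Therefore
$$
\Delta'=\frac{r\Delta+sw}{r+s}\in U\cap\ker P,\qquad
\|\Delta-\Delta'\|=\frac{s\,\|\Delta-w\|}{r+s}\le s\Big(1+\frac{\|\Delta\|}r\Big).
$$
On the segment from $\Delta'$ to $\Delta$, the Jacobian has norm at most $c_2s$. Since $\rho(\Delta')=0$, the mean value inequality gives $\|\rho(\Delta)\|\le c_2s^2(1+\|\Delta\|/r)$. ∎

### A.4 Proof of Corollary 1

Repeat the induction with $Z_n$ and $Z$ denoting the enlarged histories. It gives $(Z_n,\hat\Psi_t)\Rightarrow(Z,G_t)$ as before. Since $H_t$ and $I_t$ are continuous, it remains to show that
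$$
\hat H_n=H_t(Z_n)+o_{\mathbb P}(1),\qquad \hat I_n=I_t(Z_n)+o_{\mathbb P}(1).
$$
The batch averages of $\nabla^2\ell$ and $\nabla\ell\,\nabla\ell^\top$ at $\theta_n^\star$ satisfy these relations. This follows from Chebyshev's inequality given the history, tightness of $Z_n$, and the locally uniform convergence of $\bar H_n$ and $\bar I_n$. Assumption C then gives the claim for $\hat H_n$.

For $\hat I_n$, take $v\in\ker P$. By B2, the loss is constant along $\theta_n^\star+\tau v$ for small $|\tau|$, so $v^\top\nabla^2\ell(\theta_n^\star\mid D)v=0$. This Hessian is positive semidefinite by convexity, and hence it annihilates $\ker P$. Lemmas 1 and 2 and D3 now give
$$
\max_i\|\nabla\ell(\hat\theta_n\mid D_{t,i})-\nabla\ell(\theta_n^\star\mid D_{t,i})\|
\le C\|P\Delta_n\|+c_2\Big(1+\frac{\|\Delta_n\|}r\Big)\|P\Delta_n\|^2=o_{\mathbb P}(1).
$$
The gradients are bounded, so the claim for $\hat I_n$ follows. ∎

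## Appendix B. A convex loss for which boundedness is needed

This appendix is not used in the proofs above. It shows that convexity of the loss cannot replace D3.

**An auxiliary function.** Let $\Pi=\{v\in\mathbb R^2:v_2\ge v_1^2-1\}$. For $n\ge2$ put
$$
M=n^3,\qquad x=v_1-M,\qquad y=\frac{v_2-M^2+2}{M},\qquad h_n(v)=\frac{\sqrt{x^2+y^2}-y}{M}.
$$
The function $h_n$ is convex and nonnegative. On $\Pi$ we have $My\ge x^2+2Mx+1$, which has two consequences.

- First, $y-2x\ge1/M$, so $\sqrt{x^2+y^2}\ge1/(\sqrt5M)$. Thus $h_n$ is smooth on $\Pi$, with $\|\nabla h_n\|\le2$ and $\|\nabla^2h_n\|\le\sqrt5$.
- Second, $y>-M$ and $(y+3M)^2-x^2-y^2\ge x^2+(2x+3M)^2\ge0$. Thus $h_n\le3$ on $\Pi$.

At the interior point $\hat v=(M,M^2)$ we have $h_n=0$, $\nabla h_n=0$ and $\nabla^2h_n=\operatorname{diag}(\frac12,0)$.

**The experiment.** Take $T=1$, $\Theta=[-3,3]\times\Pi$, $\theta^\star=(1,0,0)$, and $R=n^{-1/2}+\varepsilon$ with $\varepsilon$ a fair sign. The value of $R$ determines both $\varepsilon$ and $n$. Writing $\theta=(n^{-1/2}+u,v)$, we may therefore define
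$$
\ell(\theta\mid R)=\tfrac12(u-\varepsilon)^2+F,\qquad F=\Big(u+\frac{h_n(v)-3}{n}\Big)_+^4 .
$$
This loss is convex and twice continuously differentiable on $\Theta$. Uniformly in $n$,
$$
0\le F\le u^4,\qquad\|\nabla F\|\le C|u|^3,\qquad\|\nabla^2F\|\le Cu^2.
$$
Hence $H_0=I_0=P=\operatorname{diag}(1,0,0)$, the Hessians are bounded, and B1–B3, D1 and D2 hold. To meet the identification condition in [1, Assumption 1], add an arm with loss $\frac12(u-\varepsilon)^2+\|v\|^2$ that the reference allocation uses and the policy never plays.

**Failure of the limit.** Let $\bar\varepsilon$ be the mean sign, and let $\hat u$ solve $\hat u+4(\hat u-3/n)_+^3=\bar\varepsilon$. Then $|\hat u|\le|\bar\varepsilon|$, and $(\hat u,\hat v)$ gives an interior minimizer. Assumption C holds in mean because $\sqrt n\,\mathbb E\hat u^2\le n^{-1/2}$. Also $|\hat u-\bar\varepsilon|\le4|\bar\varepsilon|^3$, so $\sqrt n\,\hat u\Rightarrow N(0,1)$. The second coordinate of $\hat\Psi_0$ is
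$$
\sqrt n\cdot4\Big(\hat u-\frac3n\Big)_+^3\cdot\frac{M}{2n}=2n\Big(\sqrt n\,\hat u-\frac3{\sqrt n}\Big)_+^3 .
$$
This sequence is not tight, whereas the second coordinate of $G_0$ is zero.
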